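# A sharp lower bound on the localization of Perron eigenvectors in sparse directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metz and Neri found that the inverse participation ratio of the outlier eigenvector of a weighted directed random graph diverges below a mean degree $c_{\rm isol}$ that is fixed by the weights alone. We determine how far this universality extends beyond random graphs. We consider arbitrary strongly connected directed graphs with uniformly integrable degrees, carrying i.i.d. positive, atomless weights of finite mean. If the outdegrees are at most $c$, we prove that the components of the Perron eigenvector are asymptotically at least as unequal as those of the cavity solution on the $c$-ary tree. In particular, the inverse participation ratio diverges on all such graphs when $c\le c_{\rm isol}$. For every integer $c>c_{\rm isol}$ we construct graphs on which it converges to the cavity value. There is no universal threshold in the opposite direction: on planar graphs of bounded degree, the Perron eigenvector concentrates on a vanishing fraction of the vertices, however weak the disorder.

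***Introduction.*** The leading eigenvector of a network ranks its nodes and describes the onset of spreading processes on it. When this vector localizes, a small part of the network dominates the ranking or sustains the epidemic [1,2]. It is therefore natural to ask how much localization can be avoided by choosing the wiring well.

For directed random graphs with independent in- and outdegrees and i.i.d. weights $J$, Metz and Neri [3] computed the inverse participation ratio (IPR) of the outlier eigenvector by the cavity method. If the outdegree has a finite fourth moment, the IPR diverges below the mean degree

$$c_{\rm isol}=\big(\langle J^4\rangle/\langle J\rangle^4\big)^{1/3},$$

whatever the degree distribution. Their companion paper [4] predicts a stronger localization of the Perron vector below $c_{\rm gap}=\langle J^2\rangle/\langle J\rangle^2$. Rigorous results on eigenvectors of sparse directed graphs, such as [5–7], also concern random ensembles.

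The cavity method treats the neighbours of a vertex as independent of each other and of the weights that lead to them. This has no justification in a graph with cycles, motifs or spatial structure. The closest results that allow such structure come from directed polymers. Partition functions have been compared with cascades on trees and ordered in the convex order [8–10], and polymers have been studied on general graphs [11]. In those works the distribution of paths is prescribed in advance. On the directed lattice, integrable stationary eigenfunctions are characterized in [12] among functions that depend only on the downstream weights. Neither assumption is available for the Perron vector of a finite graph, whose components depend on all the weights.

In this Letter we show that the cavity solution is nevertheless a bound for every sparse topology. It plays the role for localization that the regular tree plays for the second eigenvalue in the Alon–Boppana bound [13]. We also show that the bound is attained, and that planar graphs are as far from it as possible. All proofs are in the Supplemental Material.

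***Model set-up.*** Let $G_n$ be a strongly connected directed graph on $n$ vertices, where $n\to\infty$ along any sequence. Self-loops and repeated links are excluded, but reciprocal links are allowed. We assume that the total degrees $K_i=K_i^{\rm in}+K_i^{\rm out}$ are uniformly integrable:

$$\lim_{\kappa\to\infty}\limsup_{n\to\infty}\frac1n\sum_iK_i\,\mathbf 1\{K_i>\kappa\}=0. \tag{1}$$

We call such a sequence *admissible*. Bounded degrees suffice for (1).

Each link $i\to j$ carries a weight $J_{ij}$. Throughout, the weights are i.i.d. and positive, and their law has no atoms, does not depend on $n$, and has a finite mean, normalized to $\langle J\rangle=1$. Let $A_{ij}=J_{ij}$ on links and $A_{ij}=0$ elsewhere. The Perron vector $R$ is the positive right eigenvector of $A$, normalized by $n^{-1}\sum_iR_i=1$. Its moments and its IPR are

$$M_q=\frac1n\sum_iR_i^q,\qquad \mathcal I=\frac{M_4}{M_2^2}.$$

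Hölder's inequality gives $M_4^{1/3}\le\mathcal I\le M_4$, so $\mathcal I$ and $M_4$ diverge together. Limits of these random quantities are understood in probability.

We say that $R$ *condenses* if $n^{-1}\sum_i\min(R_i,1)\to0$. Equivalently, $o(n)$ vertices carry a fraction $1-o(1)$ of $\sum_iR_i$. The relevant thresholds are

$$c_q=\langle J^q\rangle^{1/(q-1)}\quad(q>1),\qquad c_1=e^{\langle J\ln J\rangle}.$$

They are nondecreasing in $q$, with $c_2=c_{\rm gap}$ and $c_4=c_{\rm isol}$.

***Distribution of the eigenvector components.*** A *path* is a directed walk without repeated vertices, and $J_\pi$ is the product of the weights along a path $\pi$. On the $c$-ary tree, with $c\ge2$ an integer, set

$$W_k=c^{-k}\sum_{|\pi|=k}J_\pi ,$$

where the paths start at the root. This martingale has a limit $W$, which solves

$$W\overset{d}{=}\frac1c\sum_{j=1}^cJ_jW^{(j)}$$

with independent variables on the right. This is the cavity equation (7) of [3] for outdegree $c$. By the theorems of Kahane and Peyrière [14], $\langle W\rangle=1$ if $c>c_1$, and $W=0$ otherwise. For $q>1$, the number $w_q=\sup_k\langle W_k^q\rangle$ is finite exactly when $c>c_q$, and then $W_k\to W$ in $L^q$.

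**Theorem 1.** *Let $G_n$ be admissible, with all outdegrees at most $c$. For every $t>0$ and $\epsilon>0$, with probability tending to one,*

$$\frac1n\sum_i\min(R_i,t)\le\langle\min(W,t)\rangle+\epsilon. \tag{2}$$

*Moreover, $\mathbb P(M_q>\kappa)\to1$ for every $q>1$ and every $\kappa<w_q$.*

When $c>c_1$, Eq. (2) says that the components of $R$ asymptotically dominate $W$ in the convex order. The theorem requires no expansion, no spectral gap and no absence of short cycles. The next result shows that the bound is sharp, and that only tree-like graphs attain its second moment.

**Theorem 2.** *Let $c\ge2$ be an integer.*

*(a) If $c>c_q$ for some $q>1$, there is an admissible sequence with outdegrees at most $c$ for which the empirical law of the $R_i$ converges to the law of $W$, and $M_q\to\langle W^q\rangle$.*

*(b) Let $c>c_2$, and suppose that an admissible sequence with outdegrees at most $c$ has $M_2\to\langle W^2\rangle$. Fix $s$. Then, from all but $o(n)$ vertices, the walks of length at most $s$ reach $1+c+\dots+c^s$ distinct vertices.*

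Thus a positive density of feed-forward loops, reciprocal links or other short cycles rules out the cavity value of $M_2$.

***The localization transition.*** Theorems 1 and 2 give $c_{\rm isol}$ a meaning that involves no graph ensemble:

> An admissible sequence with outdegrees at most $c$ and an IPR bounded in probability exists if and only if $c>c_{\rm isol}$.

For $c>c_{\rm isol}$, the graphs of Theorem 2(a) with $q=4$ have $\mathcal I\to\langle W^4\rangle/\langle W^2\rangle^2$. This is Eq. (10) of [3] for constant outdegree. Table I lists the other consequences of Theorem 1.

| Outdegree bound | Conclusion for every admissible sequence | Threshold for log-normal weights |
|---|---|---|
| $c\le c_4=c_{\rm isol}$ | $\mathcal I\to\infty$ | $e^{2\,{\rm var}(\ln J)}$ |
| $c\le c_2=c_{\rm gap}$ | $o(n)$ vertices carry almost all of $\sum_iR_i^2$ | $e^{{\rm var}(\ln J)}$ |
| $c\le c_1$ | $o(n)$ vertices carry almost all of $\sum_iR_i$ | $e^{{\rm var}(\ln J)/2}$ |

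TABLE I. Localization that no topology avoids. In the second row $M_2\to\infty$, and the vertices in question are those with $R_i>\sqrt{M_2}$.

When the degrees fluctuate, the maximal outdegree can be replaced by an average. Let $N_k(G_n)$ be the number of paths with $k$ links, and define

$$\bar c=\liminf_{k\to\infty}\Big[\limsup_{n\to\infty}N_k(G_n)/n\Big]^{1/k}.$$

For the ensembles of [3] with bounded degrees, $\bar c$ is the mean degree.

**Theorem 3.** *Let $G_n$ be admissible. If $q>1$ and $\bar c<c_q$, then $M_q\to\infty$. If $\bar c<c_1$, then $R$ condenses.*

***Localization at arbitrarily weak disorder.*** The localized side of the transition in [3] therefore holds for all admissible graphs. The delocalized side does not.

**Theorem 4.** *Let $G_n$ be admissible. Suppose that every subsequential local limit of $G_n$, viewed as an undirected graph, is almost surely recurrent for the simple random walk. Then $R$ condenses. In particular, $R$ condenses on every sequence of strongly connected planar graphs of bounded degree.*

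The theorem also applies to the torus $\mathbb Z_L^2$ with links given by any fixed set of $c$ steps generating $\mathbb Z^2$. Hence no degree is large enough to guarantee delocalization.

***Conclusions.*** For positive atomless weights, the threshold of Metz and Neri is the exact limit of what a choice of sparse topology can achieve.

The main step of the proof is a substitute for the independence assumed in the cavity method. We pass to a local limit and average the eigenvector given the weights. We then show that the part of it that comes from infinity is unchanged when finitely many weights are resampled. This statement is in the spirit of the indistinguishability theorem of Lyons and Schramm [15], but we prove it by counting sign patterns on the finite graphs. It reduces the problem to mixtures of paths, where comparison with trees [8–10] and tests for a planted path [16,17] can be used.

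Our bounds carry no rate in $n$, and they do not cover signed weights or eigenvectors at the boundary of the bulk. For $c>c_{\rm isol}$ we have shown that the cavity solution minimizes $M_2$ and $M_4$. We have not shown that it minimizes their ratio $\mathcal I$.

---

# Supplemental material

## S1. Introduction

In Sec. S2 we replace the Perron vector by an eigenfunction on an infinite graph. In Sec. S3 we compare this eigenfunction with a mixture of paths. Section S4 contains the proofs of Theorems 1, 2(b), 3 and 4, and Sec. S5 the construction for Theorem 2(a).

The *row* of a vertex is the collection of weights on its outgoing links. We write $X\succeq Y$ if $\mathbb E\phi(X)\ge\mathbb E\phi(Y)$ for all convex $\phi$. For variables of equal finite mean, it suffices to check the functions $(x-t)_+$, or the functions $(t-x)_+$. This order is preserved under adding an independent variable to both sides, or multiplying both sides by one.

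## S2. Local limits

We root $G_n$ at a uniform vertex and measure balls in the undirected distance. We use the following standard facts [18,19].

1. Under (1), every subsequence has a further subsequence that converges locally to a locally finite random rooted graph $(G,o)$.
2. Local limits, with or without marks, obey the mass transport principle $\mathbb E\sum_xf(G,o,x)=\mathbb E\sum_xf(G,x,o)$ for $f\ge0$. Consequently, a property that holds almost surely at the root holds almost surely at every vertex.
3. Put i.i.d. marks on the vertices and links. Along a convergent subsequence, the vertex average of a bounded measurable function of the marked $r$-ball converges in probability to its expectation at $o$. Indeed, the means converge, and two independent roots have disjoint $r$-balls with probability tending to one.

When conditioning on $G$, we fix a labelling of its vertices before drawing the weights.

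**Lemma 1.** *Let $\mathcal E_n$ be events for the weights on $G_n$ with $\limsup\mathbb P(\mathcal E_n)>0$. There are a subsequence with local limit $(G,o)$, realizations of the weights in $\mathcal E_n$, a constant $\lambda\in(0,\infty)$, and a measurable function $v_x=v(G,J,x)\ge0$ of the rooted graph with i.i.d. weights, such that*

$$Av=\lambda v\ \text{ a.s.},\qquad \mathbb Ev_o\le1,\qquad \lim\frac1n\sum_i\min(R_i,t)\le\mathbb E\min(v_o,t)\quad(t>0).$$

*If these realizations have $\liminf M_q<\infty$ for some $q>1$, then $\mathbb Ev_o=1$ and $\mathbb Ev_o^q\le\liminf M_q$.*

*Proof.* Take a locally convergent subsequence on which $\mathbb P(\mathcal E_n)$ is bounded below. By fact 3, we can choose realizations in $\mathcal E_n$ whose weighted graphs converge to $(G,o)$ with i.i.d. weights.

Add the $R_i$ as marks. At most $n/\kappa$ of them exceed $\kappa$, and by (1) the $r$-neighbourhood of a small set is small. Hence the marked graphs are tight. Along a further subsequence they converge to $(G,o,J,R)$, and the Perron eigenvalues converge to a constant $\lambda\in[0,\infty]$. Fatou's lemma gives $\mathbb ER_o\le1$ and $\mathbb ER_o^q\le\liminf M_q$. If the last quantity is finite, uniform integrability gives $\mathbb ER_o=1$.

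If $\lambda=\infty$, the eigenvalue equation forces $R=0$. If $\lambda=0$, it gives $AR=0$, so again $R=0$, because every vertex has an incoming link. In these two cases take $v=0$ and replace $\lambda$ by $1$.

Otherwise $AR=\lambda R$, and we set $v(G,J,o)=\mathbb E[R_o\mid G,J,o]$. For any nonnegative $f_x=f(G,J,x)$, mass transport gives

$$\lambda\,\mathbb E[f_ov_o]=\mathbb E[f_o(AR)_o]=\mathbb E\Big[R_o\sum_xf_xA_{xo}\Big]=\mathbb E\Big[v_o\sum_xf_xA_{xo}\Big]=\mathbb E[f_o(Av)_o].$$

Thus $Av=\lambda v$ at the root, and hence everywhere. The remaining claims follow from Jensen's inequality. ∎

## S3. Dependence of the eigenfunction on nearby weights

Throughout this section, $(G,o)$, $\lambda$ and $v$ are as in Lemma 1.

### A. Expansion in walks

Put $B=A/\lambda$. If $v_x=0$, then $v$ vanishes at every vertex reachable from $x$. On $\{v>0\}$, the numbers $B_{xy}v_y/v_x$ are the transition probabilities of a Markov chain $(\xi_s)$, whose law from $x$ we denote by $\mathbf P_x$.

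For a vertex set $U$ and $l\in U$, let $H^U_{xl}$ be the total $B$-weight of the walks from $x$ to $l$ that meet $U$ only at their last vertex. In particular, $H^U_{xl}=\delta_{xl}$ for $x\in U$. The kernel $H^U$ does not involve the rows of $U$, and

$$H^U_{xl}v_l=v_x\,\mathbf P_x(\xi\text{ first meets }U\text{ at }l).$$

Define also

$$b^U_x=v_x\,\mathbf P_x(\xi\text{ never meets }U).$$

These expressions are zero when $v_x=0$, and we use the convention $\infty\cdot0=0$.

The chain is almost surely transient. Indeed, its return probability at $x$ equals $\sum_yB_{xy}H^{\{x\}}_{yx}$. Given the other rows, this is a linear function of the row of $x$ with coefficients in $[0,\infty]$. As the weights have no atoms, it equals one with probability zero. So the chain visits each finite set finitely often, and it visits infinitely many vertices.

### B. The part coming from infinity

**Lemma 2.** *Let $J^o$ be obtained from $J$ by resampling the row of $o$. Almost surely, $b_x^{\{o\}}(J)=b_x^{\{o\}}(J^o)$ for all $x$.*

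The idea is as follows. If the lemma failed, we could partly recognize a random set of resampled rows with a linear test that has very few free parameters. There are too few such tests for this to be possible.

*Proof.* Give the vertices i.i.d. uniform labels, and let $x_i$ be the vertex with the smallest label in the $r$-ball around $i$. Set

$$\Delta=b^{\{o\}}_{x_o}(J)-b^{\{o\}}_{x_o}(J^o).$$

This variable is symmetric. If the lemma fails, we can therefore fix $r$ and $\epsilon>0$ such that $\mathbb P(\Delta>6\epsilon)>6\epsilon$.

Let $U$ contain each vertex independently with probability $\delta$, and let $T$ contain each vertex of $U$ independently with probability $p$. Obtain $J'$ from $J$ by resampling the rows of $T$, and put $v'_x=v(G,J',x)$. If $o\in T$, use the same new row as in $J^o$. Given $G$, each of $J$ and $J'$ is i.i.d. and independent of $U$, $T$ and the labels. Write

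$$\mathbb P_1=\mathbb P(\,\cdot\mid o\in T),\qquad \mathbb P_0=\mathbb P(\,\cdot\mid o\in U\setminus T).$$

For distinct $i,l\in U$ let $Q_{il}=H^U_{x_il}$, and let $Q_{ii}=0$. The matrix $Q$ is the same for $J$ and for $J'$.

We will use the following stability property. If each row is resampled with probability at most $\delta$, then any fixed finite measurable function of the rooted marked graph changes by an amount that tends to zero in probability as $\delta\to0$. This is clear for functions of a ball, and it follows in general by approximation in probability.

*Step 1: $Q(v-v')$ detects resampling.* The chain visits infinitely many vertices, so it meets $U$ almost surely. For $o\in U$ we therefore have

$$(Qv)_o-b^{\{o\}}_{x_o}(J)=v_{x_o}\mathbf P_{x_o}\big(\xi\text{ visits }o\text{, but meets }U\setminus\{o\}\text{ before its first visit}\big).$$

This tends to zero in probability as $\delta\to0$. The same holds for $v'$ and $J'$. By stability, $b^{\{o\}}_{x_o}(J')$ is close to $b^{\{o\}}_{x_o}(J^o)$ under $\mathbb P_1$, and to $b^{\{o\}}_{x_o}(J)$ under $\mathbb P_0$. Hence, as $\delta\to0$,

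$$(Q(v-v'))_o-\Delta\to0\ \text{ under }\mathbb P_1,\qquad (Q(v-v'))_o\to0\ \text{ under }\mathbb P_0. \tag{S1}$$

*Step 2: a sparse vector does the same.* Let

$$D=\{l\in U\setminus T:\ |v_l-v'_l|>p\,v_l\},\qquad z=(v-v')\mathbf 1_D .$$

Stability, applied to $v_o$ and to $\mathbf 1\{v_o=0\}$, gives $\mathbb P(o\in D\mid o\in U)\to0$ as $\delta\to0$ with $p$ fixed. Moreover,

$$\big|(Q(v-v'))_o-(Qz)_o\big|\le p\,v_{x_o}+\sum_{l\in T}Q_{ol}v_l+\sum_{l\in T}Q_{ol}v'_l. \tag{S2}$$

Under either $\mathbb P_0$ or $\mathbb P_1$, given $G$, $J$, $U$ and the labels, the first sum has mean at most $p\,v_{x_o}$. Conditioning on $J'$ instead of $J$, the second sum has mean at most $p\,v'_{x_o}$. The laws of $v_{x_o}$ and $v'_{x_o}$ do not depend on $p$ or $\delta$. We can thus fix $p\in(0,1)$ so that the right side of (S2) exceeds $\epsilon$ with probability less than $\epsilon$, under both laws and for all $\delta$.

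Put $\theta=2\epsilon p(1-p)$. Fix $\eta\in(0,1/2)$ with $h(\eta)<\theta^2$, where $h(\eta)=-\eta\ln\eta-(1-\eta)\ln(1-\eta)$. By (S1) and (S2), we can now fix $\delta>0$ so small that

$$\mathbb P_1\big((Qz)_o>4\epsilon\big)>4\epsilon,\qquad \mathbb P_0\big((Qz)_o>2\epsilon\big)<2\epsilon,\qquad \mathbb P(o\in D\mid o\in U)<\eta.$$

*Step 3: local approximation.* Let $\hat Q$ be defined like $Q$, but using only walks of length at most $\ell$. Since $\sum_lQ_{ol}|z_l|\le v_{x_o}+v'_{x_o}<\infty$, we have $(\hat Qz)_o\to(Qz)_o$ almost surely as $\ell\to\infty$. Fix a large $\ell$.

Next approximate the variable $v_o-v'_o$ and the event $\{o\in D\}$ by functions of a finite marked ball. This gives approximations $\hat z$ of $z$, supported in $U$. Along a subsequence they converge almost surely at the root, and hence at all vertices. For a sufficiently good approximation,

$$\mathbb P_1\big((\hat Q\hat z)_o>3\epsilon\big)>4\epsilon,\qquad \mathbb P_0\big((\hat Q\hat z)_o>3\epsilon\big)<2\epsilon,\qquad \mathbb P(\hat z_o\ne0\mid o\in U)<\eta. \tag{S3}$$

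*Step 4: counting on $G_n$.* Put fresh copies of all the random marks on $G_n$, and compute $\hat Q$ and $\hat z$ by the same local rules. Let $N=|U|$ and $\Lambda=\{i\in U:(\hat Q\hat z)_i>3\epsilon\}$. By (S3) and fact 3, with probability tending to one, $N\ge\delta n/2$ and

$$|{\rm supp}\,\hat z|\le\eta N,\qquad |\Lambda\cap T|\ge4\epsilon pN,\qquad |\Lambda\setminus T|\le2\epsilon(1-p)N.$$

The last two inequalities imply

$$|\Lambda\cap T|-p|\Lambda|\ge\theta N. \tag{S4}$$

Now condition on $J$, $U$ and the labels. This fixes $\hat Q$, while $T$ is still a random subset of $U$ with density $p$. There are at most $e^{h(\eta)N}$ sets $V\subset U$ with $|V|\le\eta N$. For each of them, consider the sets

$$\Big\{i\in U:\ \sum_{l\in V}\hat Q_{il}\zeta_l>3\epsilon\Big\},\qquad \zeta\in\mathbb R^V.$$

They form a class of Vapnik–Chervonenkis dimension at most $|V|$, because any $|V|+1$ of the linear forms are linearly dependent. By the Sauer–Shelah lemma, the class has at most $\sum_{j\le|V|}\binom Nj\le e^{h(\eta)N}$ members.

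By Hoeffding's inequality, a fixed set satisfies (S4) with probability at most $e^{-2\theta^2N}$. The probability that any set in any of these classes satisfies (S4) is therefore at most $e^{2(h(\eta)-\theta^2)N}$, which tends to zero. This is a contradiction. ∎

### C. Comparison with a mixture of paths

Fix $k\ge1$. Let $\Pi_k$ be the set of paths of length $k$ from $o$, and let $F$ be the finite set of vertices reachable from $o$ in fewer than $k$ steps. Every link of a path in $\Pi_k$ starts in $F$. Let $\mathcal F$ be the $\sigma$-field generated by $(G,o)$ and the rows outside $F$.

**Lemma 3.** *There are $\mathcal F$-measurable numbers $\nu_\pi\ge0$, $\pi\in\Pi_k$, such that $Z=\sum_\pi\nu_\pi J_\pi$ satisfies $\mathbb EZ=\mathbb Ev_o$ and*

$$\mathbb E[\chi v_o]\ge\mathbb E[\chi Z] \tag{S5}$$

*for every $\chi=\chi(G,o,J)\in[0,1]$ that is nondecreasing in the weights of the rows of $F$. In particular, $v_o\succeq Z$.*

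*Proof.* Let $B_F$ be $B$ with the rows of $F$ set to zero. For $y\in F$,

$$(B_F^\tau b^{\{y\}})_x=v_x\,\mathbf P_x\big(\xi_s\notin F\text{ for }s<\tau,\ \xi_s\ne y\text{ for }s\ge\tau\big)\longrightarrow b^F_x\qquad(\tau\to\infty).$$

By Lemma 2 and fact 2, the left side is almost surely unchanged when the row of $y$ is resampled. This holds for every $y\in F$, so $b^F$ is $\mathcal F$-measurable, up to null sets.

Since the chain is transient, we can decompose it at its last visit to $F$:

$$v_o=\sum_{\tau\ge0}\ \sum_{y\in F}\ \sum_{j\notin F}(B^\tau)_{oy}B_{yj}\,b^F_j=\sum_\omega a_\omega\,g_\omega .$$

Here $\omega$ runs over the walks from $o$ whose last link leaves $F$. The factor $g_\omega$ is the product, with multiplicity, of the weights along $\omega$ that lie in rows of $F$. The remaining factor $a_\omega\ge0$ is $\mathcal F$-measurable.

The loop erasure of $\omega$ ends outside $F$, so it has at least $k$ links. Its first $k$ links form a path $\pi(\omega)\in\Pi_k$, and the monomial $J_{\pi(\omega)}$ divides $g_\omega$. Set

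$$\nu_\pi=\sum_{\omega:\,\pi(\omega)=\pi}a_\omega\langle g_\omega\rangle .$$

Then $\sum_\pi\nu_\pi=\mathbb E[v_o\mid\mathcal F]<\infty$. This gives $\mathbb EZ=\mathbb Ev_o$, and it shows that $\langle g_\omega\rangle<\infty$ whenever $a_\omega>0$.

The densities $g_\omega/\langle g_\omega\rangle$ and $J_{\pi(\omega)}$ define two product laws for the rows of $F$. In each coordinate the likelihood ratio of the first to the second is nondecreasing, so the first law stochastically dominates the second. Thus

$$\mathbb E[\chi g_\omega\mid\mathcal F]\ge\langle g_\omega\rangle\,\mathbb E[\chi J_{\pi(\omega)}\mid\mathcal F].$$

Multiplying by $a_\omega$, summing and averaging proves (S5). Finally, the choice $\chi=\mathbf 1\{Z>t\}$ gives $\mathbb E(v_o-t)_+\ge\mathbb E[\chi(v_o-t)]\ge\mathbb E(Z-t)_+$. ∎

Below we write $\bar\nu=\sum_\pi\nu_\pi$, so that $\mathbb E\bar\nu=\mathbb Ev_o\le1$.

## S4. Proofs of the lower bounds

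### A. Comparison with the tree: Theorem 1

**Lemma 4.** *In a graph with outdegrees at most $c$, let $\mu$ be a deterministic probability distribution on the paths of length $k$ from a vertex. Then $\sum_\pi\mu_\pi J_\pi\succeq W_k$.*

*Proof.* We use the known fact that positive association increases a sum in the convex order [20]; see [9] for related arguments on polymers. If $X$ and $X'$ are nonnegative, integrable, nondecreasing functions of independent variables, then

$$\mathbb E(t-X-X')_+=\int_0^t\mathbb P(X\le s,\ X'\le t-s)\,ds .$$

By Harris' inequality, the integrand is at least the product of the two marginal probabilities. So $X+X'$ dominates the sum of independent copies of $X$ and $X'$. By induction, the same holds for any finite number of summands.

We now use induction on $k$, the case $k=0$ being trivial. Splitting according to the first link gives

$$\sum_\pi\mu_\pi J_\pi=\sum_{j=1}^cp_jJ_jY_j .$$

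Here $(p_j)$ is a probability vector, padded with zeros if necessary, and $Y_j$ is a mixture of paths of length $k-1$. These paths avoid the starting vertex, so $Y_j$ is independent of $J_j$. By the fact above and the induction hypothesis, the sum dominates $\sum_jp_jJ_jW^{(j)}_{k-1}$, where all variables are independent.

The law of this last sum is unchanged by cyclic shifts of $(p_j)$. Averaging over the $c$ shifts and using Jensen's inequality shows that it dominates $c^{-1}\sum_jJ_jW_{k-1}^{(j)}$, which has the law of $W_k$. ∎

Suppose that (2) fails with a probability that does not tend to zero, and apply Lemma 1 to these events. Then $\mathbb E\min(v_o,t)\ge\langle\min(W,t)\rangle+\epsilon$. On the other hand, take $W_k$ independent of $\bar\nu$. Lemma 3, Lemma 4 applied given $\mathcal F$, and Jensen's inequality yield

$$\mathbb E\min(v_o,t)\le\mathbb E\min(Z,t)\le\mathbb E\min(\bar\nu W_k,t)\le\langle\min(W_k,t)\rangle .$$

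Letting $k\to\infty$ gives a contradiction.

Similarly, suppose that $\mathbb P(M_q\le\kappa)$ does not tend to zero. Lemma 1 then gives $\mathbb E\bar\nu=1$ and

$$\kappa\ge\mathbb Ev_o^q\ge\mathbb E(\bar\nu W_k)^q\ge\langle W_k^q\rangle$$

for all $k$. Hence $\kappa\ge w_q$. ∎

### B. The case of equality: Theorem 2(b)

Take any locally convergent subsequence. Apply Lemma 1 to the events $\{M_2\le\langle W^2\rangle+\epsilon_n\}$, with $\epsilon_n\to0$ slowly. For every $k$, this gives $\mathbb E\bar\nu=1$ and $\mathbb EZ^2\le\langle W^2\rangle$.

For $\gamma\in\Pi_s$ with $s\le k$, let $\nu(\gamma)$ be the sum of $\nu_\pi$ over the paths $\pi$ that begin with $\gamma$. Let $\Xi$ be the sum of $\nu_\pi\nu_{\pi'}$ over the pairs that share a link outside their common initial segment. Two paths with $\ell$ common links have

$$\langle J_\pi J_{\pi'}\rangle=c_2^\ell=1+(c_2-1)\sum_{s=1}^\ell c_2^{s-1},$$

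where $c_2>1$. Therefore

$$\mathbb EZ^2\ge1+(c_2-1)\sum_{s=1}^kc_2^{s-1}\,\mathbb E\sum_{\gamma\in\Pi_s}\nu(\gamma)^2+(c_2-1)\,\mathbb E\,\Xi .$$

On the tree, the same calculation gives $\langle W_k^2\rangle=1+(c_2-1)\sum_{s\le k}c_2^{s-1}c^{-s}$.

Pad the list $(\nu(\gamma))_{\gamma\in\Pi_s}$ with zeros to length $c^s$. Since $\mathbb E\bar\nu=1$, we have $\mathbb E\sum\nu(\gamma)^2=c^{-s}+\mathbb E\sum(\nu(\gamma)-c^{-s})^2$. For fixed $s$ and $k\to\infty$, it follows that

$$\mathbb E\,\Xi+\mathbb E\sum_\gamma\big(\nu(\gamma)-c^{-s}\big)^2\le\frac{\langle W^2\rangle-\langle W_k^2\rangle}{c_2-1}\longrightarrow0. \tag{S6}$$

Thus $|\Pi_s|=c^s$ almost surely for every $s$. So every vertex reachable from $o$ has outdegree $c$, and every walk from $o$ is a path.

Suppose that, with positive probability, two distinct paths from $o$ end at the same vertex. Prolong both by the same link, and then to a common length $s$. The resulting paths $\gamma,\gamma'$ give $\Xi\ge\nu(\gamma)\nu(\gamma')$. By (S6), the left side tends to $0$ and the right side to $c^{-2s}$, which is impossible.

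Hence, in every subsequential limit, the vertices reachable from $o$ form a $c$-ary tree. This is the assertion. ∎

### C. Counting paths: Theorem 3

By Fatou's lemma, $\mathbb E|\Pi_k|\le\limsup_nN_k(G_n)/n$ in every subsequential limit.

Suppose that $\mathbb P(M_q\le\kappa)$ does not tend to zero for some finite $\kappa$. Lemma 1 gives $\mathbb E\sum_\pi\nu_\pi=1$. Lemma 3 and Hölder's inequality then give

$$\kappa\ge\mathbb EZ^q\ge\langle J^q\rangle^k\,\mathbb E\sum_\pi\nu_\pi^q\ge\left(\frac{c_q^k}{\mathbb E|\Pi_k|}\right)^{q-1}.$$

If $\bar c<c_q$, the right side is unbounded in $k$. This proves the first assertion.

To prove condensation, it suffices by Lemma 1 to show that every $v$ in that lemma vanishes. Let $\chi\in\{0,1\}$ depend only on $(G,o)$ and the rows of $F$, and be nondecreasing in those rows. Lemma 3 gives

$$\mathbb E\min(v_o,1)\le\mathbb E\chi+\mathbb E[(1-\chi)v_o]\le\mathbb E\chi+\mathbb E\sum_\pi\nu_\pi\,\mathbb E[(1-\chi)J_\pi\mid G,o]. \tag{S7}$$

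The right side is small whenever $\chi$ is a good test for the presence of a path with size-biased weights. Such tests are studied in [16,17], and the two used here are adapted from those works.

Choose $a$ with $\bar c<a<c_1$, and let $\chi$ indicate that $J_\pi>a^k$ for some $\pi\in\Pi_k$. By Markov's inequality, $\mathbb E\chi\le a^{-k}\,\mathbb E|\Pi_k|$, which tends to zero along a sequence of values of $k$. Also,

$$\mathbb E[(1-\chi)J_\pi\mid G,o]\le\big\langle J_\pi\mathbf 1\{J_\pi\le a^k\}\big\rangle\longrightarrow0 .$$

The limit follows from the law of large numbers, because $\ln J$ has mean $\ln c_1>\ln a$ under the size-biased law. By (S7), $v=0$. ∎

### D. Recurrent graphs: Theorem 4

Fix $\epsilon>0$. On a recurrent graph there is a finitely supported function $f$ with $f(o)=1$ and

$$\sum_{x\to y}\big(f(x)-f(y)\big)^2\le\epsilon;$$

see [21, Ch. 2]. Take $k$ so large that, with probability at least $1-\epsilon$, such an $f$ exists with at most $k$ vertices in its support. If there is none, put $\chi=1$. Otherwise choose one as a function of $(G,o)$, and set

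$$\Phi=\sum_{x\to y,\ x\in F}|f(x)-f(y)|\,\big[\mathbf 1\{J_{xy}>1\}-\mathbb P(J>1)\big],\qquad \chi=\mathbf 1\{\Phi>\beta/2\},$$

where $\beta=\langle(J-1)_+\rangle>0$.

Under the original law of the weights, $\Phi$ has mean zero and variance at most $\epsilon/4$. A path $\pi\in\Pi_k$ has $k+1$ distinct vertices, so it leaves the support of $f$. The increments $|f(x)-f(y)|$ along it therefore sum to at least one. Under the product law with density $J_\pi$, the mean of $\Phi$ is thus at least $\beta$, and its variance is still at most $\epsilon/4$.

Chebyshev's inequality and (S7) give

$$\mathbb E\min(v_o,1)\le\epsilon+2\epsilon/\beta^2 .$$

As $\epsilon$ is arbitrary, $v=0$, and $R$ condenses. The planar case follows from the theorem of Benjamini and Schramm [22]: every local limit of finite planar graphs of uniformly bounded degree is almost surely recurrent. ∎

## S5. Graphs that attain the bound

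We prove Theorem 2(a), so we assume that $q>1$ and $c>c_q$.

### A. Construction

Take integers $m\ge L\ge1$. The graph has levels $t=0,\dots,m+L$. The vertices of level $t$ are the words of length $\min(t,m)$ in an alphabet of $c$ letters, so level $0$ is a single vertex $\ast$.

A word on level $t<m+L$ has $c$ links to level $t+1$. They are obtained by appending a letter and, if $t\ge m$, deleting the first letter. Each word on the last level has a single link, which points to $\ast$.

This graph is strongly connected, its outdegrees are at most $c$, and $n\ge(L+1)c^m$. All indegrees are at most $c$, except that of $\ast$, which is $c^m\le n/L$. Any sequence of these graphs with $L\to\infty$ is therefore admissible.

For a vertex $i$ on level $t$, put $d=m+L-t$. All $c^d$ walks of length $d+1$ from $i$ end at $\ast$. Let $S_i$ be $c^{-d}$ times the sum of their weights. With $\lambda$ the Perron eigenvalue and $\rho=c/\lambda$, iterating the eigenvalue equation gives

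$$R_i\propto u_i:=\rho^{\,d}S_i,\qquad \rho^{\,m+L+1}=c/S_\ast . \tag{S8}$$

### B. The law of $S_i$

Suppose that $d\le m$. During the first $d$ steps of a walk from $i$, the current word records all the appended letters. So the walks from $i$ form a tree down to the last level. Hence $S_i$ has the law of

$$\widetilde W_d=c^{-d}\sum_{|\pi|=d}J_\pi J'_\pi ,$$

where the sum is over paths in the $c$-ary tree and the $J'_\pi$ are further independent copies of $J$.

We claim that $\widetilde W_d\to W$ in $L^q$. With $a=\min(q,2)$, the von Bahr–Esseen inequality [23], applied given the tree weights, yields

$$\big\langle|\widetilde W_d-W_d|^a\big\rangle\le2\,\langle|J-1|^a\rangle\,(c_a/c)^{(a-1)d}\longrightarrow0 .$$

By Jensen's inequality, $JW_d\succeq\widetilde W_d$ with $J$ independent of $W_d$. The function $(x^q-\kappa)_+$ is convex on $[0,\infty)$, and $W_d$ converges in $L^q$. So the variables $\widetilde W_d^{\,q}$ are uniformly integrable, which proves the claim. In particular, $C=\sup_d\langle\widetilde W_d^{\,q}\rangle$ is finite.

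Moreover, $W>0$ almost surely. Indeed, $\mathbb P(W=0)$ solves $x=x^c$, and $\langle W\rangle=1$.

### C. The limit

Fix $L$ and let $m\to\infty$. The variable $S_\ast$ has mean one. It is also at least $c^{-L}J_\gamma S_y$, where $\gamma$ is a path of length $L$ from $\ast$ to a vertex $y$, and $S_y$ has the law of $\widetilde W_m$. Hence $\ln S_\ast$ is tight, and (S8) gives $\rho\to1$.

Each level with $d\le L$ has $c^m$ vertices. On such a level, each $S_i$ shares weights with at most $c^{2L}$ others. By the weak law of large numbers, the empirical law of the $u_i$ on this level converges to the law of $\widetilde W_d$, together with its $q$-th moment.

The remaining levels have $d=L+j$ and $c^{m-j}$ vertices, for $1\le j\le m$. Together they contain at most a fraction $1/L$ of all vertices. On them, $\langle S_i^q\rangle\le C$ if $d\le m$. Fewer than $c^L$ vertices have $d>m$, and for these Minkowski's inequality gives $\langle S_i^q\rangle\le\langle J^q\rangle^LC$.

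The event $\rho^{qL}\le3/2$ has probability tending to one, and on it $\rho^{qd}\le(3/2)^{j+1}$. Restricted to this event, the expected contribution of the remaining levels to $n^{-1}\sum_iu_i^q$ is at most

$$\frac CL\sum_{j\ge1}\frac{(3/2)^{j+1}}{c^{j}}+\frac{c^L\langle J^q\rangle^LC\,(3/2)^{m+1}}{c^m}\le\frac{5C}{L}+o(1).$$

Now let $L\to\infty$, with $m=m(L)$ growing sufficiently fast. Since $\widetilde W_d\to W$ in $L^q$, the empirical law of all the $u_i$ converges to the law of $W$, together with all moments of order at most $q$. In particular, $n^{-1}\sum_iu_i\to1$, so the same conclusions hold for the normalized vector $R$. ∎

## References

[1] T. Martin, X. Zhang and M. E. J. Newman, Phys. Rev. E **90**, 052808 (2014).

[2] A. V. Goltsev, S. N. Dorogovtsev, J. G. Oliveira and J. F. F. Mendes, Phys. Rev. Lett. **109**, 128702 (2012).

[3] F. L. Metz and I. Neri, *Localization and universality of eigenvectors in directed random graphs*, arXiv:2007.13672.

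[4] I. Neri and F. L. Metz, Phys. Rev. Research **2**, 033313 (2020).

[5] C. Bordenave, S. Coste and R. R. Nadakuditi, *Detection thresholds in very sparse matrix completion*, arXiv:2005.06062.

[6] S. Coste and L. Stephan, *A simpler spectral approach for clustering in directed networks*, arXiv:2102.03188.

[7] J. Alt and S. Timhadjelt, *Critical Erdős–Rényi digraph: all eigenvectors away from zero are delocalized*, arXiv:2606.24887.

[8] F. Comets and V. Vargas, *Majorizing multiplicative cascades for directed polymers in random media*, ALEA **2**, 267 (2006).

[9] V. L. Nguyen, *A note about domination and monotonicity in disordered systems*, arXiv:1606.01835.

[10] S. Junk, *Comparison of partition functions in a space-time random environment*, arXiv:1811.03684.

[11] C. Cosco, I. Seroussi and O. Zeitouni, *Directed polymers on infinite graphs*, arXiv:2010.09503.

[12] F. Rassoul-Agha, T. Seppäläinen and A. Yilmaz, *Variational formulas and disorder regimes of random walks in random potentials*, Bernoulli **23**, 405 (2017).

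[13] A. Nilli, *On the second eigenvalue of a graph*, Discrete Math. **91**, 207 (1991).

[14] J.-P. Kahane and J. Peyrière, *Sur certaines martingales de Benoit Mandelbrot*, Adv. Math. **22**, 131 (1976).

[15] R. Lyons and O. Schramm, *Indistinguishability of percolation clusters*, Ann. Probab. **27**, 1809 (1999).

[16] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni, *Searching for a trail of evidence in a maze*, Ann. Statist. **36**, 1726 (2008).

[17] N. Berger and Y. Peres, *Detecting the trail of a random walker in a random scenery*, arXiv:1210.0314.

[18] D. Aldous and R. Lyons, *Processes on unimodular random networks*, Electron. J. Probab. **12**, 1454 (2007).

[19] I. Benjamini, R. Lyons and O. Schramm, *Unimodular random trees*, Ergodic Theory Dynam. Systems **35**, 359 (2015).

[20] M. Denuit, J. Dhaene and C. Ribas, *Does positive dependence between individual risks increase stop-loss premiums?*, Insurance Math. Econom. **28**, 305 (2001).

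[21] R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016).

[22] I. Benjamini and O. Schramm, *Recurrence of distributional limits of finite planar graphs*, Electron. J. Probab. **6**, no. 23 (2001).

[23] B. von Bahr and C.-G. Esseen, Ann. Math. Statist. **36**, 299 (1965).
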